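\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\beginofnote{\indent {\it Note: }}
\def\beginofproof{\indent {\it Proof: }}
\def\endofproof{\hfill\rule{6pt}{6pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Smaller Parity-Check Matrices with Optimal Dead-End Set
Enumerators for Long Binary Codes of Rate Below One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iterative erasure decoding of a binary linear $[n,k]$ code becomes
optimal once the parity-check matrix has enough suitable rows. Weber and
Abdel-Ghaffar showed that $2^{nH((k+1)/n)}$ rows suffice if
$k\le n/2-1$, where $H$ is the binary entropy function. We prove that
$5n^32^{nH(0.654k/n)}$ rows suffice if $k\le n/2$, and that
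$5n^32^{0.525n}$ rows suffice for every $k$. At each fixed rate between
$0$ and $1/2$, we obtain an exponent strictly below any worst-case
exponent that can come from counting minimal dual codewords. Our lower
bounds show that neither $0.654$ nor $0.525$ can be replaced by a number
below $1/2$, and they determine the worst case within a factor $n-k$ if
$k\ge n/2$. The exact exponent at rates below $1/2$ remains open.
\end{abstract}

\section{Introduction}\label{intro}

\IEEEPARstart{O}{n} the binary erasure channel, an iterative decoder is
halted by the stopping sets of the parity-check matrix on which it runs
\cite{DPTRU}. Redundant rows remove stopping sets but add to the cost of
decoding. Schwartz and Vardy \cite{SV} asked how many rows are needed to
remove all non-empty stopping sets smaller than the minimum distance.
Bounds for this problem and for its extension to larger sets appear in
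\cite{HS,HT,YSBK}. Restrictions on the weight of the rows are considered
in \cite{Zhu}.

We study how many rows are needed for the iterative decoder to succeed
whenever an exhaustive decoder does. General bounds were given by
Hollmann and Tolhuizen \cite{HT}, by Weber and Abdel-Ghaffar \cite{WA},
and by Han and Siegel \cite{HS2}. We lower the resulting worst-case
exponent at every rate below $1/2$, and show that it cannot be lowered at
the other rates. The bounds of \cite{WA,HS2} pay for checks of weight up
to $k+1$. Our starting point is that an erasure pattern which requires
such long checks lies almost entirely in the supports of a few codewords.
Those codewords are cheaper to specify than the check itself.

Throughout, $\mathcal C$ is a binary linear $[n,k]$ code with
$1\le k<n$, rate $R=k/n$, and dual code $\mathcal C^\perp$. A
parity-check matrix is any matrix whose rows span $\mathcal C^\perp$. A
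word \emph{covers} a set of positions if it has exactly one $1$ in that
set. The iterative decoder repeatedly takes a row covering the erased
positions and solves for the one unknown bit in that row. A
\emph{stopping set} is a set covered by no row.

In the terminology of \cite{WA}, a \emph{dead-end set} is a superset of a
non-empty stopping set, and an \emph{incorrigible set} is a superset of
the support of a non-zero codeword. These are the erasure patterns on
which iterative and exhaustive decoding fail, respectively. A set that is
not incorrigible is \emph{correctable}.

Section~\ref{prelim} fixes notation and states the earlier bounds.
Section~\ref{dead} contains the main result, Theorem~\ref{main}, followed
by its consequences and by lower bounds. Section~\ref{stop} compares
optimality for dead-end sets with optimality for stopping sets, and
Section~\ref{concl} concludes.

\section{Definitions and Preliminaries}\label{prelim}

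We write $\log$ for $\log_2$ and $H$ for the binary entropy function. Let
$\mathbf g_1,\ldots,\mathbf g_n$ be the columns of a $k\times n$
generator matrix of $\mathcal C$, and let $\rk(Y)$ be the rank of the
columns indexed by $Y$. An \emph{information set} is a set $B$ with
$|B|=\rk(B)=k$. A set is correctable if and only if it is disjoint from
some information set.

The enumerators $S(x)$, $D(x)$, and $I(x)$ count the stopping, dead-end,
and incorrigible sets by size. Let $\gamma(\mathcal C)$ be the least
number of rows in a parity-check matrix with $D(x)=I(x)$. This is the
\emph{ML redundancy} of \cite{HS2}. Let $\Gamma(n,k)$ be its maximum over
all binary linear $[n,k]$ codes.

Hollmann and Tolhuizen \cite{HT} proved that
\begin{equation}\label{HT}
\Gamma(n,k)\le 2^{n-k-1},
\end{equation}
and that Hamming codes attain this bound. Weber and Abdel-Ghaffar
\cite[Theorems 3 and 4]{WA} took all non-zero dual codewords of weight at
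most $k+1$ as rows and obtained
\begin{equation}\label{WA}
\Gamma(n,k)\le 2^{nH((k+1)/n)}\quad\text{for } k\le n/2-1.
\end{equation}
Together, these give the exponent $\min\{H(R),1-R\}$ for $R<1/2$, whose
maximum is about $0.773$.

Han and Siegel \cite{HS2} showed that $\gamma(\mathcal C)$ is at most the
number of \emph{minimal} dual codewords, i.e., non-zero ones with
inclusion-minimal support. For bounds on that number, see \cite{CK}. By
the random coding calculation of Ashikhmin and Barg \cite{AB}, it can be
as large as
\begin{equation}\label{barrier}
2^{n(H(R)-R)-o(n)}
\end{equation}
at any fixed rate $R<1/2$; see also Lemma~\ref{chordless}. Hence no
estimate of the number of minimal codewords can yield a worst-case
exponent below $H(R)-R$, which reaches about $0.585$ at $R=1/3$.

We will use the following standard reduction to a covering problem.

\begin{lemma}\label{cover}
(i) A matrix with rows in $\mathcal C^\perp$ is a parity-check matrix
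with $D(x)=I(x)$ if and only if every non-empty correctable set is
covered by one of its rows.

(ii) Let $\mathcal F$ be a family of sets of positions and let $M>0$.
Suppose that, for each non-empty subfamily, some dual codeword covers at
least a fraction $1/M$ of its members. Then at most $2nM$ dual codewords
suffice to cover all members of $\mathcal F$.
\end{lemma}

\beginofproof
(i) Incorrigible sets are dead-end sets, and subsets of correctable sets
are correctable. So $D(x)=I(x)$ is equivalent to the covering condition.
Under that condition, the decoder recovers the complement of an
information set. The $n-k$ rows it uses form a triangular matrix with
unit diagonal on these positions, so they span $\mathcal C^\perp$.

(ii) We may assume that $\mathcal F$ is non-empty, so that $M\ge1$. After
$\lceil nM\rceil\le2nM$ greedy choices, the number of uncovered members
is at most $2^n\exp(-n)<1$.
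\endofproof

\section{Dead-End Set Results}\label{dead}

For $0<R\le1/2$, $0<\alpha<1$, and an integer $t\ge0$, define
\begin{align}
\rho&=\left(\frac{1-2\alpha R}{1-\alpha R}\right)^{1/R},\label{rho}\\
\Phi(R,\alpha)&=H(\alpha R)-R+(1-\alpha)R\rho,\\
\Psi(R,\alpha,t)&=tR+(1-\alpha)^t(1-R).
\end{align}
Note that $0<\rho<1$. Until Theorem~\ref{main}, we fix $\alpha$, $t$, and
a code of rate $R\le1/2$. We will split the non-empty correctable sets
into two classes, which can be covered with exponents $\Psi$ and $\Phi$.

For each non-empty correctable set $E$, fix an information set $B=B(E)$
disjoint from $E$. For $b\in B$, let $\mathbf c_b$ be the codeword whose
only $1$ in $B$ is at $b$. Then
$\mathbf g_e=\sum_{b\in B}\mathbf c_b(e)\mathbf g_b$ for each position
$e$. So for $e\in E$ there is a dual codeword $\mathbf h_e$ with
\begin{equation}\label{fund}
\supp\mathbf h_e=\{e\}\cup\{b\in B:\mathbf c_b(e)=1\}.
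\end{equation}
Each $\mathbf h_e$ covers $E$. These are the words used in \cite{WA} to
prove (\ref{WA}).

Call $E$ \emph{light} if it has a non-empty subset $E'$ in which every
$\mathbf c_b$, $b\in B$, has at most $\alpha|E'|$ ones. Fix one such $E'$
for each light $E$. Otherwise, call $E$ \emph{heavy}.

\begin{lemma}\label{heavy}
The heavy sets can be covered by at most $4n^32^{n\Psi(R,\alpha,t)}$ dual
codewords.
\end{lemma}

\beginofproof
For each heavy set $E$, we construct a set $W$ such that
\begin{itemize}
\item[(a)] $W$ is the union of the supports of $t$ codewords, with two
specified positions excluded;
\item[(b)] $1\le|E\setminus W|\le(1-\alpha)^t(n-k)+1$;
\item[(c)] $\mathbf h_f$ vanishes on $W$ for all $f\in E\setminus W$.
\end{itemize}
If $t=0$, take $W=\emptyset$. Otherwise, put $E_0=E$. As long as $i\le t$
and $E_{i-1}\ne\emptyset$, use heaviness to choose $b_i\in B$ such that
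$\mathbf c_{b_i}$ has more than $\alpha|E_{i-1}|$ ones in $E_{i-1}$, and
put $E_i=E_{i-1}\setminus\supp\mathbf c_{b_i}$. Let $j$ be the last index
used. Either $j=t$ or $E_j=\emptyset$, and in both cases
$|E_j|\le(1-\alpha)^t(n-k)$. Choose $e\in E_{j-1}$ and set
\[
W=\Bigl(\bigcup_{i=1}^{j}\supp\mathbf c_{b_i}\Bigr)\setminus\{b_j,e\}.
\]
Adding zero codewords if $j<t$ gives (a). Since
$E\setminus W=E_j\cup\{e\}$, we have (b). If $f\in E\setminus W$, then
$f\in E_{j-1}$, so $\mathbf h_f$ vanishes at $b_1,\ldots,b_{j-1}$ by
(\ref{fund}). As $W\cap B\subseteq\{b_1,\ldots,b_{j-1}\}$ and
$\supp\mathbf h_f\subseteq B\cup\{f\}$, this gives (c).

By (c), the dual codewords vanishing on $W$ form a linear space whose
restriction to $E\setminus W$ contains all unit vectors. A uniformly
random word of this space is therefore uniform on $E\setminus W$, and it
covers $E$ with probability at least $2^{-|E\setminus W|}$.

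Now, without reference to $E$, choose $t$ codewords and two positions
independently and uniformly. Form the set described in (a), and choose a
uniformly random dual codeword vanishing on it. This word covers any
given heavy set with probability at least
\[
n^{-2}\,2^{-tk}\,2^{-(1-\alpha)^t(n-k)-1}=\frac1{2n^22^{n\Psi}}.
\]
By averaging, Lemma~\ref{cover}(ii) applies with $M=2n^22^{n\Psi}$.
\endofproof

For the light sets, we need two facts about the rank of a random set of
positions. Given $z_1,\ldots,z_n\in[0,1]$, let $Z$ contain each position
$j$ independently with probability $z_j$. The first fact is a double
count of the kind underlying Greene's identity \cite{Greene}.

\begin{lemma}\label{count}
For every $\mathbf v\in\mathbb F_2^k$,
\[
\sum_K\Ex\bigl[2^{\rk(K\cup Z)}\bigr]\prod_{j\in K}z_j
\le\prod_{j=1}^n(1+z_j),
\]
where $K$ runs over the sets with $\sum_{j\in K}\mathbf g_j=\mathbf v$.
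\end{lemma}

\beginofproof
For $Y\supseteq K$, we have
\[
\Pr(K\cup Z=Y)\prod_{j\in K}z_j=\Pr(Z=Y).
\]
A given $Y$ contains at most $2^{|Y|-\rk(Y)}$ of the sets $K$. Hence the
sum is at most $\Ex[2^{|Z|}]=\prod_j(1+z_j)$.
\endofproof

The second fact is an instance of the exponential clock argument of
Calinescu, Chekuri, P\'al, and Vondr\'ak \cite{CCPV}.

\begin{lemma}\label{rank}
Let $p_j$ be the probability that $j$ belongs to a random information set
with an arbitrary distribution, and let $z_j=1-\rho^{p_j}$. Then, for
every fixed set $K$,
\[
\Ex[\rk(K\cup Z)]\ge(1-\rho)k+\rho\rk(K).
\]
\end{lemma}

\beginofproof
Let each position $j$ arrive at an independent exponential time of rate
$p_j$, and never if $p_j=0$. Let $Y_\tau$ consist of $K$ and the
positions that have arrived by time $\tau$, and put
$f(\tau)=\Ex[k-\rk(Y_\tau)]$. Given $Y_\tau=Y$, the rank increases by one
at rate $\sum p_j$, summed over those $j$ for which $\mathbf g_j$ is
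outside the span of the columns in $Y$. Every information set contains at
least $k-\rk(Y)$ such positions, so this rate is at least $k-\rk(Y)$.
Thus $f'\le-f$, and $f(\ln(1/\rho))\le\rho f(0)$. At time $\ln(1/\rho)$,
the set $Y_\tau$ is distributed as $K\cup Z$.
\endofproof

\begin{lemma}\label{light}
The light sets can be covered by at most $2n^22^{n\Phi(R,\alpha)}$ dual
codewords.
\end{lemma}

\beginofproof
Choose $E$ uniformly from a non-empty family of light sets, and then
choose $e$ uniformly from $E'$. Put $B=B(E)$,
$K=\supp\mathbf h_e\setminus\{e\}$, and $p_j=\Pr(j\in B)$. By
(\ref{fund}) and the choice of $E'$,
\begin{equation}\label{marg}
\Pr(j\in K)\le\alpha p_j,\qquad \sum_jp_j=k.
\end{equation}
We will show that the Shannon entropy $\eta$ of the pair $(e,K)$ is at
most $\log n+n\Phi$.

Put $z_j=1-\rho^{p_j}$. For each possible value of $(e,K)$, define
\[
Q(e,K)=\frac{2^{(1-\rho)k+\rho|K|}\prod_{j\in K}z_j}
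{n\prod_{j=1}^n(1+z_j)}>0.
\]
Since $K\subseteq B$, we have $\rk(K)=|K|$. By Lemma~\ref{rank} and
Jensen's inequality, the power of two in the numerator is at most
$\Ex[2^{\rk(K\cup Z)}]$, with $K$ held fixed. Lemma~\ref{count}, applied
with $\mathbf v=\mathbf g_e$ for each $e$, now gives $\sum Q(e,K)\le1$.
So Gibbs' inequality yields $\eta\le\Ex[-\log Q(e,K)]$, that is,
\begin{align*}
\eta\le{}&\log n-(1-\rho)k+\sum_j\log(1+z_j)\\
&+\sum_j\Pr(j\in K)\bigl(\log(1/z_j)-\rho\bigr).
\end{align*}
Here and below, positions with $p_j=0$ are omitted, as they contribute
nothing. Because $\log(1/z_j)\ge1-z_j\ge\rho$, we may apply (\ref{marg})
to obtain
\begin{equation}\label{ent}
\eta\le\log n-k+(1-\alpha)\rho k+\sum_j\varphi_j(z_j),
\end{equation}
where $\varphi_j(v)=\log(1+v)-\alpha p_j\log v$.

Let $z=1-\rho^R=\alpha R/(1-\alpha R)$. We claim that
$\varphi_j(z_j)\le\varphi_j(z)$. The derivative $\varphi_j'(v)$ has the
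sign of $v/(1+v)-\alpha p_j$. The function
$\theta(p)=(1-\rho^p)/(2-\rho^p)$ is concave, being an increasing concave
function of $1-\rho^p$. It satisfies $\theta(0)=0$, $\theta(R)=\alpha R$,
and $\theta(p_j)=z_j/(1+z_j)$. If $p_j\le R$, then $z_j\le z$ and
$\theta(p_j)\ge\alpha p_j$, so $\varphi_j$ is non-decreasing on
$[z_j,z]$. If $p_j\ge R$, then $z_j\ge z$ and
$\theta(p_j)\le\alpha p_j$, so $\varphi_j$ is non-increasing on
$[z,z_j]$. This proves the claim. Consequently,
\[
\sum_j\varphi_j(z_j)\le n\log(1+z)-\alpha k\log z=nH(\alpha R),
\]
and (\ref{ent}) gives $\eta\le\log n+n\Phi$.

Some value of $(e,K)$ has probability at least $2^{-\eta}$. The dual
codeword with support $K\cup\{e\}$ covers $E$ whenever this value occurs,
so it covers at least a fraction $1/(n2^{n\Phi})$ of the family. Now
apply Lemma~\ref{cover}(ii).
\endofproof

\begin{theorem}\label{main}
Every binary linear $[n,k]$ code with $0<R=k/n\le1/2$ has a parity-check
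matrix with $D(x)=I(x)$ and at most $5n^32^{nU(R)}$ rows, where
\[
U(R)=\inf_{\alpha,t}\max\{\Phi(R,\alpha),\Psi(R,\alpha,t)\}
\]
and the infimum is over $0<\alpha<1$ and integers $t\ge0$.
\end{theorem}

\beginofproof
For given $\alpha$ and $t$, take as rows the words from
Lemmas~\ref{heavy} and~\ref{light}. Since $n\ge2$,
Lemma~\ref{cover}(i) gives
$\gamma(\mathcal C)\le5n^32^{n\max\{\Phi,\Psi\}}$. Now take the infimum.
\endofproof

Three choices of the parameters allow a direct comparison with
(\ref{HT})--(\ref{barrier}).

\begin{theorem}\label{explicit}
(i) If $0<R<1/2$, then $U(R)<H(R)-R$.

(ii) If $1\le k\le n/2$, then $\Gamma(n,k)\le5n^32^{nH(0.654k/n)}$.

(iii) If $1\le k<n$, then $\Gamma(n,k)\le5n^32^{0.525n}$.
\end{theorem}

\beginofproof
(i) For $R<1/2$, the formula for $\Phi$ is smooth at $\alpha=1$, where
its value is $H(R)-R$. With $z=R/(1-R)<1$, its derivative in $\alpha$ at
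that point is
\[
R\bigl(\log(1/z)-(1-z)^{1/R}\bigr),
\]
which is positive since $\log(1/z)>1-z$. Moreover,
$\Psi(R,\alpha,1)\to R$ as $\alpha\to1$, and $R<H(R)-R$. Take $t=1$ and
$\alpha$ slightly below $1$.

(ii) Take $\alpha=0.654$, which satisfies
$1-\alpha<2^{-1/\alpha}=0.3465\ldots$. Clearly $\Phi\le H(\alpha R)$. Put
$\ell=\log((1-R)/R)\ge0$ and choose an integer $t=\alpha\ell+\xi\ge0$
with $|\xi|\le1/2$. Then
\[
\Psi/R\le\alpha\ell+\xi+2^{-\xi/\alpha}\le\alpha\ell+1.2,
\]
where by convexity the last inequality need only be checked at
$\xi=\pm1/2$. On the other hand, $H(y)\ge y\log((1-y)/y)+y/\ln2$ gives
\[
\frac{H(\alpha R)}R\ge\alpha\ell+\alpha\log\frac1\alpha+\frac\alpha{\ln2}
>\alpha\ell+1.3.
\]
Thus $U(R)\le H(0.654R)$.

(iii) Put $a=0.475$. If $R>a$, use (\ref{HT}). Otherwise, take $t=1$ and
$\alpha=a/(1-R)<1$, so that $\Psi=0.525$. In terms of
$y=\alpha R\in(0,0.43)$, we have $R=y/(y+a)$ and $\Phi=P(y)+T(y)$, where
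\[
P(y)=H(y)-\frac y{y+a},\quad T(y)=\Bigl(\frac y{y+a}-y\Bigr)\rho.
\]
Since $(y+a)^3\ge3a^2y$,
\[
P''(y)\le-\frac1{y\ln2}+\frac2{3ay}<0.
\]
Also, $0<P'(0.39)<0.011$. Hence $P$ increases on $(0,0.39]$ and is at
most $P(0.39)+0.0005$ on $[0.39,0.43]$.

The first factor of $T$ is positive, is at most $(1-\sqrt a)^2$, and
decreases for $y\ge\sqrt a-a=0.214\ldots$. The expansion
\[
\ln(1/\rho)=(y+a)\sum_{i\ge1}\frac{2^i-1}i\,y^{i-1}
\]
shows that $\rho$ decreases in $y$ and is at most $\exp(-a)$. So
$T<0.061$ throughout, and $T$ decreases for $y\ge0.22$.

We now use the values in Table~\ref{values}. For $y\le0.22$, we get
$\Phi\le0.4437+0.061$. Between consecutive tabulated points $y_1<y_2$, we
get $\Phi\le P(y_2)+T(y_1)\le0.5245$. For $y\ge0.39$, we get
$\Phi\le0.5145+0.0064$. In every case $\Phi<0.525$, and
Theorem~\ref{main} applies.
\endofproof

\begin{table}[t]
\centering
\caption{Values of $P$ and $T$, rounded up.}\label{values}
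\begin{tabular}{|c|c|c|}\hline
$y$&$P(y)$&$T(y)$\\\hline
0.220&0.4437&0.0339\\
0.280&0.4846&0.0241\\
0.310&0.4983&0.0188\\
0.330&0.5050&0.0153\\
0.345&0.5088&0.0128\\
0.360&0.5116&0.0105\\
0.390&0.5140&0.0064\\\hline
\end{tabular}
\end{table}

We turn to lower bounds. The codes in the next lemma have many
information sets, and any check that covers the complement of one of them
reveals a large part of it.

\begin{lemma}\label{construction}
Let $\mathcal U\subseteq\mathbb F_2^m$ consist of $q\ge2$ vectors with
pairwise distances at least $\delta$, spanning a space $V$ of dimension
$s$. Then, for all $n$ and $k$ with $k\ge m$ and $n-k\ge(q-1)m$,
\[
\Gamma(n,k)\ge\frac{q^\delta}{m\,2^{s^2}}.
\]
\end{lemma}

\beginofproof
Appending to a code a coordinate that is identically zero, or one that is
unconstrained, does not decrease $\gamma$. Indeed, correctable sets stay
correctable, and the new dual codewords restrict to old ones. So we may
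assume that $k=m$ and $n=qm$.

Each of the $q^m$ matrices $\mathbf X$ with columns
$\mathbf x_1,\ldots,\mathbf x_m\in\mathcal U$ maps $V$ linearly into $V$.
Hence there is a class $\mathcal X$ of at least $q^m2^{-s^2}$ such
matrices that all agree on $V$. Fix $\mathbf A\in\mathcal X$, with
columns $\mathbf a_i$. Define a generator matrix with $m$ blocks of $q$
columns by
\[
\mathbf g_{(i,\mathbf u)}=\mathbf e_i+\mathbf a_i+\mathbf u,
\qquad1\le i\le m,\ \mathbf u\in\mathcal U,
\]
where $\mathbf e_i$ is the $i$th unit vector.

For $\mathbf X\in\mathcal X$, the matrix $\mathbf N=\mathbf A+\mathbf X$
vanishes on $V$ and has its columns in $V$. Thus $\mathbf N^2=\mathbf0$,
and $\mathbf I+\mathbf N$ is invertible. The generator columns at the
positions $(i,\mathbf x_i)$ form the matrix $\mathbf I+\mathbf N$. So the
code has dimension $m$, and the remaining positions form a non-empty
correctable set $E_{\mathbf X}$.

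Suppose that a dual codeword $\mathbf h$ covers $E_{\mathbf X}$, with its
$1$ at $(i,\mathbf u)$. Then $\mathbf v=\mathbf u+\mathbf x_i$ lies in
$V$ and has weight at least $\delta$. Since
\[
\mathbf g_{(i,\mathbf u)}=(\mathbf I+\mathbf N)(\mathbf e_i+\mathbf v),
\]
the entries of $\mathbf h$ at the positions $(l,\mathbf x_l)$,
$1\le l\le m$, form the vector $\mathbf e_i+\mathbf v$. In particular,
$v_l$ is the parity of $\mathbf h$ on block $l$, so $\mathbf h$
determines $\mathbf v$. If $v_l=1$, then $\mathbf h$ has a single $1$ in
block $l$. It is at $(l,\mathbf x_l)$ if $l\ne i$, and at
$(l,\mathbf x_l+\mathbf v)$ if $l=i$. Therefore $\mathbf h$ and $i$
together determine at least $\delta$ columns of $\mathbf X$.

It follows that one dual codeword covers $E_{\mathbf X}$ for at most
$mq^{m-\delta}$ matrices $\mathbf X\in\mathcal X$. By
Lemma~\ref{cover}(i), at least $|\mathcal X|/(mq^{m-\delta})$ rows are
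needed.
\endofproof

\begin{theorem}\label{lower}
(i) Let $1\le k<n$ and $m=\min\{k,n-k\}$. Then
$\Gamma(n,k)\ge2^{m-1}/m$. In particular, if $k\ge n/2$, then
\[
\frac{2^{n-k-1}}{n-k}\le\Gamma(n,k)\le2^{n-k-1}.
\]

(ii) Fix an integer $q\ge2$, and let
$\beta_q=\lfloor q/2\rfloor\lceil q/2\rceil/\binom q2$, so that
$\beta_q>1/2$. If $n\ge qk$ and $k\to\infty$, then
\[
\log\Gamma(n,k)\ge\beta_q\,k\log q-O(\log k).
\]
\end{theorem}

\beginofproof
For (i), apply Lemma~\ref{construction} to the all-zero and all-one
vectors of length $m$, and use (\ref{HT}). For (ii), take the usual
Plotkin configuration: a $q\times k$ matrix whose columns run cyclically
through all vectors of weight $\lfloor q/2\rfloor$. Any two rows differ
in $\beta_qk-O(1)$ positions, and the rows span a space of dimension at
most $q$. Apply Lemma~\ref{construction} to these rows with $m=k$.
\endofproof

\beginofnote
In (i) one may take $\mathbf A=\mathbf0$. The generator matrix is then
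$[\,\mathbf I\mid\mathbf I+\mathbf J\,]$, with $\mathbf J$ the all-one
matrix. This is the tipless binary spike of matroid theory \cite{Oxley}.
For $m=4$, it generates the $[8,4,4]$ code used as an example in
\cite{WA}.

Theorems~\ref{explicit} and~\ref{lower} give, for every $n\ge2$,
\begin{equation}\label{uniform}
2^{\lfloor n/2\rfloor}/n\le\max_k\Gamma(n,k)\le5n^32^{0.525n}.
\end{equation}
For low rates, take $q=\lfloor1/R\rfloor$ in Theorem~\ref{lower}(ii), and
let first $n\to\infty$ and then $R\to0$. The limit points of
$n^{-1}\log\Gamma(n,\lfloor Rn\rfloor)$ lie between $(1/2-o(1))H(R)$ and
$(0.654+o(1))H(R)$, whereas (\ref{WA}) gives $H(R)$. Thus neither $0.654$
nor $0.525$ in Theorem~\ref{explicit} can be lowered below $1/2$.

\begin{example}
Table~\ref{compare} compares the exponents at several rates. At $R=1/5$,
for instance, (\ref{WA}) gives about $0.722$, and counting minimal
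codewords can give no less than about $0.522$. Theorem~\ref{main} gives
$0.421$.
\end{example}

\begin{table*}[t]
\centering
\renewcommand\arraystretch{1.2}
\caption{Asymptotic bounds on $n^{-1}\log\Gamma(n,Rn)$. The new upper
bounds are rounded up and the lower bounds down.}\label{compare}
\begin{tabular}{|c|c|c|c|c|c|}\hline
$R$&Upper bounds (\ref{HT}), (\ref{WA})&$H(R)-R$&
Upper bound, Theorem~\ref{main}&$(\alpha,t)$&
Lower bound, Theorem~\ref{lower}\\\hline
$1/20$&0.286&0.236&0.177&$(0.70,3)$&0.113\\
$1/10$&0.469&0.369&0.281&$(0.70,2)$&0.184\\
$1/5$&0.722&0.522&0.421&$(0.73,1)$&0.278\\
$1/4$&0.750&0.561&0.461&$(0.73,1)$&0.333\\
$1/3$&0.667&0.585&0.503&$(0.75,1)$&0.352\\
$2/5$&0.600&0.571&0.521&$(0.80,1)$&0.400\\
$9/20$&0.550&0.543&0.522&$(0.87,1)$&0.450\\\hline
\end{tabular}
\end{table*}

\section{Stopping Set Results}\label{stop}

Let $S^\star(x)$ be the stopping set enumerator of the matrix of all dual
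codewords. The condition $S(x)=S^\star(x)$ implies $D(x)=I(x)$. It asks
that every set covered by some dual codeword be covered by a row, even if
that set is incorrigible. An example in \cite{WA} shows that this can
require more rows. We now find the rates at which the extra cost is
exponential in the worst case.

Let $\Gamma^\star(n,k)$ be the maximum, over binary linear $[n,k]$ codes,
of the least number of rows in a parity-check matrix with
$S(x)=S^\star(x)$. The next lemma combines two known ingredients: the
role of chordless circuits found by B\'erczi, Boros, and Makino
\cite{BBM}, and a random coding count as in \cite{AB}. We include the
proof for completeness.

\begin{lemma}\label{chordless}
Fix $0<R<1/2$ and let $k=\lceil Rn\rceil$. As $n\to\infty$, there are
$[n,k]$ codes with at least $2^{n(H(R)-R)-o(n)}$ minimal dual codewords
that are rows of every parity-check matrix with $S(x)=S^\star(x)$.
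\end{lemma}

\beginofproof
Call a non-empty set $K$ \emph{chordless} if its columns sum to zero,
have rank $|K|-1$, and span no column outside $K$. Such a set is the
support of a minimal dual codeword $\mathbf h$. Fix $e\in K$. Then
$\mathbf h$ covers the complement of $K\setminus\{e\}$. Any dual codeword
covering this complement expresses some column in terms of the columns in
$K\setminus\{e\}$. That column must be $\mathbf g_e$, and the expression
is unique. So $\mathbf h$ is the only such word, and it must be a row if
$S(x)=S^\star(x)$.

Let $n$ be large and $w=k-\lceil\log n\rceil$. Choose a $k\times n$
matrix uniformly at random, and fix a set $K$ of size $w$. With
probability at least $2^{-k-1}$, the first $w-1$ columns in $K$ are
independent and the last is their sum. Given this, another column lies in
their span with probability at most $n2^{w-1-k}\le1/2$, and the matrix
has rank below $k$ with probability at most
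$2^{k-w+1}2^{-(n-w)}\le1/4$. Hence some matrix of rank $k$ has at least
$\binom nw2^{-k-3}=2^{n(H(R)-R)-o(n)}$ chordless sets.
\endofproof

\begin{theorem}\label{separation}
Fix $0<R<1$, let $k=\lceil Rn\rceil$, and let $n$ be sufficiently large.
If $R<1/2$, then
\[
\Gamma^\star(n,k)\ge2^{cn}\,\Gamma(n,k)
\]
for some $c=c(R)>0$. If $R\ge1/2$, then
\[
\Gamma^\star(n,k)\le2(n-k)\,\Gamma(n,k).
\]
\end{theorem}

\beginofproof
If $R<1/2$, use Theorem~\ref{explicit}(i) to fix $\alpha$ and $t$ with
$\max\{\Phi,\Psi\}<H(R)-R$. Both $\Phi$ and $\Psi$ are continuous in the
rate, so the claim follows from Theorem~\ref{main} and
Lemma~\ref{chordless}. If $R\ge1/2$, combine
$\Gamma^\star(n,k)\le2^{n-k}$ with Theorem~\ref{lower}(i).
\endofproof

\section{Conclusion}\label{concl}

We have bounded the number of parity checks needed for optimal iterative
erasure decoding of binary linear codes. At every fixed rate below $1/2$,
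the worst case is exponentially smaller than the earlier bounds. It is
also exponentially smaller than the worst-case number of minimal dual
codewords, and than the worst-case cost of an optimal stopping set
enumerator. At rates of at least $1/2$, the bound of Hollmann and
Tolhuizen is tight within a factor $n-k$.

Our upper bounds are existence results, and for $R<1/2$ they do not meet
our lower bounds. In particular, we do not know whether the exponent
$0.525$ in (\ref{uniform}) can be replaced by $1/2+o(1)$.

\end{document}
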